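# Can Follow-Up Duels Replace the Triangle Inequality in Tracking Significant Preference Shifts?

Claude

*Autonomous unpublished manuscript*

## Abstract

In $K$-armed dueling bandits with changing preferences, Suk and Agarwal (2023) showed that *significant shifts* can be tracked when strong stochastic transitivity (SST) and the stochastic triangle inequality (STI) both hold, while either condition alone permits linear regret. In their model, each user answers a single comparison. We ask what changes if the learner may put *follow-up duels* to the same user, paying the usual regret for each. The two conditions then behave differently. First, regret remains linear under STI alone, however many follow-ups are allowed. Second, SST alone becomes sufficient. With $L$ significant phases in $T$ rounds, its minimax dynamic regret is
$$\tilde\Theta\Big(\min\big\{T,\ (KL)^{2/5}T^{3/5},\ K^{3/4}\sqrt{LT}\big\}\Big).$$
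Our algorithm attains this rate without knowing $L$, using at most one follow-up per user on average. In contrast, any fixed cap of $m$ duels per user forces regret $\Omega(T/m^2)$, and this order is sharp for three arms as $T\to\infty$.

## 1 Introduction

In dueling bandits (Yue et al., 2012), a learner repeatedly presents two of $K$ arms and sees a noisy indication of which is preferred. When successive rounds correspond to different users, the preference matrix $\mathbf P_t$ may change every round. Most such changes should be harmless, since some *safe* arm may stay nearly optimal throughout. The *significant shifts* of Suk and Kpotufe (2022) count only the times at which no safe arm remains.

Suk and Agarwal (2023) studied when this count governs dynamic regret. Under SST∩STI, they obtained regret $\tilde O(\sqrt{KLT})$ without knowing the number $L$ of significant phases. Under either condition alone, they proved that regret can be linear even with $L=1$.

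Their lower bound draws each $\mathbf P_t$ at random from two mirror-image matrices, so that every observation is a fair coin. This construction depends on each user being asked only once. Repeating a comparison with the same user would expose the safe arm, because the two answers are perfectly correlated for the pair that excludes it and nearly independent otherwise. A search or recommendation session often allows such follow-ups, although each one shows the user more arms and should be charged accordingly.

**Question.** *If the learner may ask follow-up duels, and pays regret for each, under which conditions and at what rate can it track significant shifts?*

We answer this for all the classes considered by Suk and Agarwal, up to logarithmic factors.

### 1.1 Our Contributions

We begin with two obstacles that follow-ups do not remove.

**Theorem 1 (Informal).** *Even with no significant shift, regret is linear under STI with unlimited follow-ups. It is also linear under SST with any fixed number of follow-ups per round.*

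Our main result is that SST suffices once follow-ups can be distributed unevenly across rounds.

**Theorem 2 (Informal).** *Under SST, an algorithm that does not know $L$ attains regret $\tilde O(\min\{T,(KL)^{2/5}T^{3/5},K^{3/4}\sqrt{LT}\})$ with at most $T$ follow-ups in expectation. This is optimal up to logarithms, even among algorithms with unlimited follow-ups.*

The table gives the minimax rates for $KL\le T$, omitting logarithms. The linear lower bounds use three arms.

| Class | One duel per round (Suk and Agarwal, 2023) | With follow-ups (this work) |
|---|---|---|
| SST∩STI | $\sqrt{KLT}$ | $\sqrt{KLT}$ |
| SST | $T$ | $\min\{(KL)^{2/5}T^{3/5},\,K^{3/4}\sqrt{LT}\}$ |
| STI; Condorcet | $T$ | $T$ |

Thus, with follow-ups and long horizons, dropping the triangle inequality costs a factor $K^{1/4}$.

**Key Challenge and Novelty.** Without STI, an arm's regret may be visible only in a duel against the current winner, which changes from user to user. Searching for that winner means playing arms whose own regret is unknown. Our algorithm first shortlists the possible winners at a finer precision than the regret it wants to detect, and then shares this cost among many tests. Balancing the two costs produces the exponents $3/4$ and $3/5$. The lower bound shows that this balance cannot be improved, even by spreading many incomplete searches over different users.

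### 1.2 Related Work

**Non-stationary dueling bandits.** Saha and Gupta (2022) bounded dynamic regret when the amount of change is known. Buening and Saha (2023) gave adaptive bounds and brought significant shifts to dueling bandits, and Suk and Agarwal (2023) obtained the optimal dependence on $K$. Outside SST∩STI, Suk and Agarwal (2024) proved a bound $\tilde O(K^{2/3}S_{\rm approx}^{1/3}T^{2/3})$ under a general identifiability condition (GIC) that is weaker than SST. Their count $S_{\rm approx}$ of approximate winner changes can be large when there is no significant shift. All these works allow one duel per round. Our upper bound also holds under GIC and depends only on significant shifts, but it uses the richer protocol.

**Repeated comparisons.** Several queries per respondent have recently been used to learn about heterogeneous populations (Ge et al., 2026; Aiyer and Shao, 2026). The closest work is Aiyer and Shao (2026), who rank by average utility in a fixed Bradley–Terry population. They prove by moment matching that a cap logarithmic in the inverse accuracy is needed, although a constant expected number of repetitions suffices. We find a similar contrast between caps and averages. In our problem there is no link function, the users form an arbitrary sequence, queries incur regret, and the required cap is polynomial.

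**Techniques.** Our outer procedure combines the randomized marking algorithm (Fiat et al., 1991) with occasional paid observations, as in label-efficient prediction (Cesa-Bianchi et al., 2005). Spreading effort over dyadic precisions follows Levin's work-investment strategy (see Goldreich, 2014). Our shortlist uses a Moran (1958) process, and the use of self-play to control Condorcet regret is known (Ailon et al., 2014; Saha and Gaillard, 2022). Nearly tied SST matrices appear in the ranking lower bound of Falahatgar et al. (2017). Our results on caps use moment matching and Chebyshev polynomials (Lepski et al., 1999; Wu and Yang, 2019).

## 2 Problem Formulation

There are $K\ge2$ arms and $T$ rounds. An oblivious adversary fixes matrices $\mathbf P_t$ with $P_t(i,j)+P_t(j,i)=1$. Write $\delta_t(i,j):=P_t(i,j)-1/2$.

**Follow-Up Duels.** In round $t$, the learner plays an *opening duel* $(i_t,j_t)\in[K]^2$. It may then play adaptively chosen follow-up duels until it decides to end the round. Each duel $(i,j)$ in the round returns an independent $\mathrm{Ber}(P_t(i,j))$ outcome. Every round must end almost surely in every environment. An algorithm has *cap* $m$ if it never plays more than $m$ duels in a round, so cap $1$ is the usual model.

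**Conditions on Preferences.** Each round has a Condorcet winner $a_t^*$, meaning that $r_t(a):=\delta_t(a_t^*,a)\ge0$ for every $a$.

**Definition 1.** Suppose the arms have a total order $\succ_t$ with top arm $a_t^*$, and $\delta_t(i,j)\ge0$ whenever $i\succ_t j$. The following are required for all $i\succ_tj\succ_tk$:

- **SST:** $\delta_t(i,k)\ge\max\{\delta_t(i,j),\delta_t(j,k)\}$.
- **STI:** $\delta_t(i,k)\le\delta_t(i,j)+\delta_t(j,k)$.

The condition **GIC** needs no order. It requires $\delta_t(a,c)\le\delta_t(a_t^*,c)$ for all $a,c$, and is implied by SST.

**Regret Notion.** Every duel is charged, including follow-ups:
$$\mathrm{DR}(T):=\sum_{t=1}^T\ \sum_{\text{duels }(i,j)\text{ in round }t}\frac{r_t(i)+r_t(j)}2 .$$

**Measure of Non-Stationarity.** We use the definition of Buening and Saha (2023) and Suk and Agarwal (2023). It depends only on the environment.

**Definition 2.** Arm $a$ has *significant regret* on $[s_1,s_2]$, where $s_1<s_2$, if $\sum_{t=s_1}^{s_2}r_t(a)\ge\sqrt{K(s_2-s_1)}$. Set $\tau_0=1$. The significant shift $\tau_{i+1}$ is the first $t$ such that every arm has significant regret on some subinterval of $[\tau_i,t]$. If there are $\tilde L$ shifts, set $L:=\tilde L+1$ and $\tau_L:=T+1$. The $L$ intervals $[\tau_i,\tau_{i+1})$ are the *significant phases*.

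Each phase therefore has a *safe arm* $a^\sharp$ satisfying
$$\sum_{t\in J}r_t(a^\sharp)\le\min\{|J|,\sqrt{K|J|}\}\quad\text{for every interval $J$ in the phase.}\tag{1}$$

**Notation.** We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants. Define
$$\Phi(s):=\min\{s,\ K^{2/5}s^{3/5},\ K^{3/4}s^{1/2}\},\qquad \nu(s):=\min\{K,(s/K)^{2/5}\}.$$
The function $\Phi$ is increasing, concave and subadditive, and $\Phi(s)/\sqrt s$ is nondecreasing. Also,
$$\Phi(s)=s\ \text{ for }s\le K,\qquad \Phi(s)=\nu(s)^{1/4}\sqrt{Ks}\ \text{ for }s\ge K.\tag{2}$$

## 3 Hardness of Significant Shifts with Follow-Up Duels

We state three lower bounds and indicate the constructions. The proofs are in Appendix A.

**Theorem 3.** *For every algorithm and every $T$, there is an STI environment with $K=3$ and $\tilde L=0$ on which $\mathbb E[\mathrm{DR}(T)]\ge T/10$.*

Under STI, an arbitrarily small perturbation can change the winner and thereby change an arm's regret by a constant. No finite amount of questioning resolves all such perturbations. Under SST, by contrast, $r_t(c)=\max_a\delta_t(a,c)$ is continuous in the matrix. However, $m$ duels per round reveal only $m$ moments of a random gap, which leads to the next bound.

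**Theorem 4.** *Let $d=\min\{m,\lceil\log_2(8T)\rceil\}$. For every algorithm with cap $m$, there is an SST environment with $K=3$ and $\tilde L=0$ on which*
$$\mathbb E[\mathrm{DR}(T)]\ \ge\ \frac{T}{512\sqrt{md^3}}\ \ge\ \frac T{512m^2}.$$

In particular, regret $\tilde O(\sqrt T)$ requires a cap of $\tilde\Omega(T)$. Our main lower bound has no cap.

**Theorem 5.** *Let $1\le L\le T$. For every algorithm, there is an SST environment with at most $L$ significant phases on which*
$$\mathbb E[\mathrm{DR}(T)]\gtrsim L\,\Phi(T/L)=\min\{T,(KL)^{2/5}T^{3/5},K^{3/4}\sqrt{LT}\}.$$
*Under SST∩STI, the same statement holds with the bound $\min\{T,\sqrt{KLT}\}$.*

In the SST construction, half the arms are *contenders*. One of them is safe, and the others occasionally have large regret. The remaining arms are *decoys*. Each user's winner is a random decoy, and only that decoy can expose a bad contender. The other decoys have enough regret to make testing costly, but too little to be cheaply discarded.

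## 4 Dynamic Regret Upper Bounds under SST

The following bound requires no knowledge of the number or locations of the shifts.

**Theorem 6.** *Suppose every $\mathbf P_t$ satisfies GIC, for example because it satisfies SST. For $m\in\mathbb N\cup\{\infty\}$, Algorithm 2 has cap $m$, uses at most $T$ follow-ups in expectation, and satisfies*
$$\mathbb E[\mathrm{DR}(T)]\lesssim\log^4(KT)\sum_{i=0}^{\tilde L}\Phi(\tau_{i+1}-\tau_i)+\log^2(KT)\,T\sqrt{K/m}.$$

Taking $m=\infty$, concavity of $\Phi$ and Theorem 5 give the minimax rate.

**Corollary 7.** *With follow-ups and at most $L$ significant phases, the minimax regret under either SST or GIC is $L\Phi(T/L)$, up to a factor $O(\log^4(KT))$.*

For $K=3$, Theorem 4 shows that the term involving $m$ is also optimal up to logarithms. For fixed $m$, those logarithms matter, and the correct dependence is $1/m^2$.

**Proposition 8.** *Fix $K$ and $m$. Under GIC with $\tilde L=0$, some algorithm with cap $m$ has expected regret at most $KT/(2m^2)+O_{K,m}(T^{2/3})$.*

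## 5 Algorithm

The algorithm keeps a set $A$ of active arms and usually just plays from it. Occasionally it *audits* the current user at a precision $\Delta$, looking for active arms with regret at least $\Delta$. A single adverse finding evicts an arm. Precision $\Delta$ is chosen with probability proportional to $\Delta$, so an arm's chance of eviction is essentially at most proportional to its regret. This protects the safe arm.

Throughout, $\lambda:=\lceil400\ln(KT)\rceil$.

### 5.1 Difficulty of Auditing Cheaply

Suppose a fraction $1/n$ of the active arms have regret $\Delta$. To find an arm that exposes them, we test each of the $K$ possible winners against about $n$ active arms. This takes $Kn/\Delta^2$ duels, which is too costly if the possible winners have large regret.

Ignoring logarithms, we can first pay $K/\eta$ for a shortlist that contains the winner and whose arms have total regret $K\eta$. The shortlisted arms then contribute $Kn\eta/\Delta^2$ to the cost of the tests. The best choice is $\eta=\Delta/\sqrt n$, for a total of $K\sqrt n/\Delta$.

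A generic low-regret algorithm need not produce such a shortlist. It may concentrate on an arm that nearly ties with the winner but exposes no one. We therefore use a routine that keeps weight on the winner itself.

### 5.2 Auditing One User (AUDIT)

We need two subroutines.

**CHIPS$(V,h)$**, for a nonempty set $V$ of arms and an integer $h\ge1$. Give each arm in $V$ exactly $8\lambda h$ chips. Repeat the following $N=|V|\lambda h^2$ times. Draw two chips uniformly with replacement, duel their owners, and move one chip from the loser to the winner. A self-duel changes nothing. Return $\frac1N\sum_{s=1}^Nq_s$, where $q_s$ is the distribution of chips before step $s$.

**TEST$(w,c,\Delta)$.** Play $(w,c)$ exactly $\lambda/\Delta^2$ times. The test is *positive* if $w$ wins at least a fraction $\frac12+\frac34\Delta$ of these duels.

> **Algorithm 1: AUDIT$(A,\Delta,n)$**
>
> 1. Let $q\leftarrow$ CHIPS$([K],\lceil\sqrt n/\Delta\rceil)$ and $W\leftarrow\{w:q(w)\ge1/(2K)\}$.
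> 2. For each $w\in W$, run TEST$(w,c,\Delta)$ a total of $\lambda n$ times, each with a fresh uniform $c\in A$. Let $S(w)$ count the positive tests. Set $W'\leftarrow\{w\in W:S(w)\ge\frac14\max_{v\in W}S(v)-\lambda/32\}$.
> 3. Draw $\hat w$ from the distribution returned by CHIPS$(W',1/\Delta)$.
> 4. Run TEST$(\hat w,c,\Delta)$ for every $c\in A$. Return the set $F$ of arms $c$ whose test is positive.

### 5.3 Non-Stationary Algorithm (ONESTRIKE)

The algorithm runs in *episodes*. The *age* $s$ of a round is its position within its episode. Define
$$\epsilon_s:=\max\Big\{\frac{\Phi(s)}s,\ 2\lambda\sqrt{\frac Km}\Big\},\qquad \rho_s:=\frac1{2\lambda^3\Phi(s)},\qquad \mathcal G_s:=\{2^{-j}:j\ge1,\ 2^{-j}\ge\epsilon_s\}.$$

> **Algorithm 2: ONESTRIKE**
>
> Start with $A=[K]$ and $s=1$. In each round:
>
> 1. Open with two independent uniform arms from $A$.
> 2. Select at most one $\Delta\in\mathcal G_s$, choosing each with probability $\rho_s\Delta$.
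> 3. If one was selected, set $n\leftarrow\min\{K,\lfloor\Delta/\epsilon_s\rfloor\}$ and remove the output of AUDIT$(A,\Delta,n)$ from $A$.
> 4. If $A=\emptyset$, begin a new episode with $A=[K]$ and $s=1$. Otherwise increase $s$ by one.

Unlike the algorithm of Suk and Agarwal (2023), ONESTRIKE needs no schedule of replays. Audits search over all $K$ arms, so an evicted arm that becomes the winner can still expose the active ones.

## 6 Regret Analysis

We first state the guarantees for a single round, dropping the index $t$. Both are proved in Appendix B.

**Lemma 9.** *Suppose $a^*\in V$ and $h\le2\sqrt K\,T$. Then CHIPS$(V,h)$ has expected regret at most $3|V|\lambda^2h$. Its output $q$ satisfies $\mathbb E\langle q,r\rangle\le3\lambda/h$, and $q(a^*)\ge1/(2|V|)$ with probability at least $1-e^{-\lambda/3}$.*

**Lemma 10.** *Assume GIC. Let $\Delta\in[1/T,1/2]$ be a power of two and let $n\in[K]$. Let $\bar r$ be the average regret of the arms in $A$, and $\beta_\Delta$ the fraction of them with regret at least $\Delta$. Then AUDIT$(A,\Delta,n)$ satisfies:*

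- *(a) It uses at most $2K\lambda^2n/\Delta^2$ duels.*
- *(b) Its expected regret is at most $4K\lambda^3\sqrt n/\Delta+K\lambda^2n\bar r/\Delta^2$.*
- *(c) If $r(a)\le\Delta/2$, then $\mathbb P(a\in F)\le e^{-\lambda/8}$.*
- *(d) If $\beta_\Delta\ge1/n$, then $\mathbb E|F|/|A|\ge\beta_\Delta/128$.*

We now prove Theorem 6. Let $A_t$ be the active set at the start of round $t$, $\bar r_t$ its average regret, and $F_t$ the set evicted in that round. Write $s=s_t$ for the age, and $\mathbb E_t$ for expectation given the earlier rounds. Since $\epsilon_s\ge1/T$, we have $|\mathcal G_s|\le\lambda$.

**Bounding the Cost of Audits.** No audit occurs when $s\le K$. For $s>K$, equation (2) gives
$$\frac K{\Phi(s)\epsilon_s}\le\frac{Ks}{\Phi(s)^2}\le1,\qquad n\le\min\Big\{K,\frac s{\Phi(s)}\Big\}\le\nu(s),\qquad K\sqrt{\nu(s)}=\frac{\Phi(s)^2}s .$$
By Lemma 10(a) and $n\le\Delta/\epsilon_s$, the expected number of follow-ups in the round is at most $\lambda\rho_s\cdot2K\lambda^2/\epsilon_s\le1$. Each audit uses at most $2K\lambda^2/\epsilon_s^2\le m/2$ duels, and none occurs if $m=1$. Hence the cap is respected.

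By Lemma 10(b), the expected regret of the round is at most
$$\bar r_t+\lambda\rho_s\Big(4K\lambda^3\sqrt{\nu(s)}+\frac{K\lambda^2\bar r_t}{\epsilon_s}\Big)\le\tfrac32\bar r_t+2\lambda\epsilon_s.\tag{3}$$
The right side of (3) also bounds the regret when $s\le K$.

**Charging Regret to Evictions.** Every regret value of at least $2\epsilon_s$ lies in $[\Delta,2\Delta)$ for some $\Delta\in\mathcal G_s$. Therefore
$$\bar r_t\le2\epsilon_s+2\sum_{\Delta\in\mathcal G_s}\Delta\beta_\Delta.$$
Consider a level with $\beta_\Delta<1/n$. If $n=K$, then $\beta_\Delta=0$. Otherwise $n\ge\Delta/(2\epsilon_s)$. In both cases $\Delta\beta_\Delta\le2\epsilon_s$. Lemma 10(d) applies to all other levels, so
$$\bar r_t\le\frac{256}{\rho_s}\,\mathbb E_t\frac{|F_t|}{|A_t|}+(4\lambda+2)\epsilon_s.\tag{4}$$

Within any episode, $\sum_t|F_t|/|A_t|\le\sum_{k=1}^K1/k\le\lambda$. If the episode has length $\ell$, then $1/\rho_s\le2\lambda^3\Phi(\ell)$ throughout it, and
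$$\sum_{s\le\ell}\frac{\Phi(s)}s\le\frac{\Phi(\ell)}{\sqrt\ell}\sum_{s\le\ell}\frac1{\sqrt s}\le2\Phi(\ell).$$
Substitute (4) into (3), take expectations and sum over rounds. With $\ell_1,\ell_2,\dots$ denoting the episode lengths, we obtain
$$\mathbb E[\mathrm{DR}(T)]\lesssim\lambda^4\,\mathbb E\sum_e\Phi(\ell_e)+\lambda^2T\sqrt{K/m}.\tag{5}$$

**Each Phase Meets Few Episodes.** Fix a phase $I$ with safe arm $a^\sharp$, and condition on the history up to the start of an episode that begins in $I$. By Lemma 10(c), the probability that this episode evicts $a^\sharp$ in a round $t\in I$ of age $s$ is at most
$$\rho_s\sum_{\Delta\in\mathcal G_s:\ \Delta<2r_t(a^\sharp)}\Delta+e^{-\lambda/8}\le4\rho_sr_t(a^\sharp)+e^{-\lambda/8}.$$
By (1) and (2), the rounds of $I$ with ages in $[2^j,2^{j+1})$ contribute at most $\rho_{2^j}\Phi(2^j)=1/(2\lambda^3)$ to $\sum_t\rho_{s_t}r_t(a^\sharp)$. There are at most $\lambda$ such blocks. So the episode evicts $a^\sharp$ during $I$ with probability at most $2/\lambda^2+Te^{-\lambda/8}\le1/2$.

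Another episode can start in $I$ only after such an eviction. Hence at most two episodes start in $I$ in expectation, and at most three meet it. Splitting episodes at phase boundaries, subadditivity and monotonicity give
$$\mathbb E\sum_e\Phi(\ell_e)\le3\sum_{i=0}^{\tilde L}\Phi(\tau_{i+1}-\tau_i).$$
Together with (5), this proves Theorem 6. ∎

## 7 Conclusion

With one duel per user, neither SST nor STI alone allows significant shifts to be tracked. With follow-ups charged at their regret, SST suffices and STI does not, and we have determined the minimax rate under SST up to logarithms. The optimal rate needs few follow-ups on average, but it requires some long sessions. Theorems 4 and 6 determine the cost of capping sessions, up to logarithms, for three arms. We have not determined the joint dependence on $K$ and the cap, or optimized the logarithmic factors.

## Appendix A. Proofs of the Lower Bounds

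Our environments are random but drawn independently of the learner. A lower bound on average therefore holds for some fixed realization.

Call a matrix a *star with center $w$* if $\delta(w,a)\ge0$ for all $a$, and all pairs not involving $w$ are tied. Every star satisfies SST: put $w$ first, and sort the other arms by increasing $\delta(w,a)$. Its regrets are $r(a)=\delta(w,a)$.

### A.1 Proof of Theorem 3

Identify the arms with $\mathbb Z_3$. Fix a hidden arm $v$ and $0<\gamma<1/(2T)$. In each round, draw $c$ uniformly, put $a=c+1$ and $b=c+2$, and set $\delta(a,c)=1/2$. Complete the matrix as follows.

- If $c\ne v$, use the order $a\succ c\succ b$, with $\delta(a,b)=\delta(c,b)=\gamma$.
- If $c=v$, use the order $b\succ a\succ c$, with $\delta(b,a)=\delta(b,c)=\gamma$.

In both cases STI reads $\gamma\le\frac12+\gamma$, so it holds. Arm $v$ always has regret at most $\gamma$, so $\tilde L=0$. Each other arm has regret $1/2$ with probability $1/3$. The opening duel is independent of the current matrix, so its expected regret is at least
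$$\tfrac1{12}\big(\mathbb P_{v,\gamma}(i_t\ne v)+\mathbb P_{v,\gamma}(j_t\ne v)\big).$$

As $\gamma\to0$, the probability of each finite history converges to its probability at $\gamma=0$, which does not depend on $v$. Rounds end almost surely at $\gamma=0$, so Fatou's lemma gives
$$\liminf_{\gamma\to0}\tfrac13\sum_v\mathbb P_{v,\gamma}(i_t\ne v)\ge\tfrac23,$$
and likewise for $j_t$. The regret averaged over $v$ thus has limit inferior at least $T/9$. It exceeds $T/10$ for small enough $\gamma$. ∎

### A.2 Proof of Theorem 4

**Matching moments.** Let $y_j=\cos(j\pi/d)$ for $0\le j\le d$, and let $y_*=1+d^{-2}$. Lagrange interpolation gives weights $\ell_j$, of sign $(-1)^j$, such that $f(y_*)=\sum_j\ell_jf(y_j)$ for all polynomials of degree at most $d$. Taking $f=1$ and then the Chebyshev polynomial $f=\mathsf T_d$ gives
$$\sum_j\ell_j=1,\qquad\sum_j|\ell_j|=\mathsf T_d(y_*)\le\cosh\sqrt2<3.$$
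Here we used $\mathsf T_d(\cosh z)=\cosh(dz)$ and $\cosh z\ge1+z^2/2$.

Consider one measure with mass $\ell_j$ at $y_j$ for each even $j$. Consider a second with mass $|\ell_j|$ at $y_j$ for each odd $j$, and mass $1$ at $y_*$. They have the same total mass, which is at most $2$, and the same first $d$ moments. Normalize both and map them by $y\mapsto x=\alpha(y-1)/2$, where $\alpha=\frac18\sqrt{d/m}$.

We obtain distributions $\mu_0$ on $[-\alpha,0]$ and $\mu_1$ on $[-\alpha,\alpha]$ with $d$ matching moments. Their common mean is nonpositive, so
$$\mathbb E_{\mu_1}[x_-]\ge\mathbb E_{\mu_1}[x_+]\ge\alpha/(4d^2).$$

**The environments.** Fix $b\in\{1,2\}$. In each round, draw $c\in\{1,2\}$ uniformly. Set $\delta(3,c)=x$, where $x\sim\mu_0$ if $c=b$ and $x\sim\mu_1$ otherwise. All other pairs tie. This is a star with center $3$ if $x>0$, and center $c$ otherwise. Arm $b$ always has regret zero, while each other arm has mean regret at least $\alpha/(8d^2)$.

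**Indistinguishability.** A round can be simulated from $c$ and $m$ outcomes $o_1,\dots,o_m\in\{\pm1\}$ of the duel $(3,c)$. Given $c$, these outcomes have density $\mathbb E\prod_i(1+2xo_i)$ with respect to the uniform law. By Parseval's identity, the squared $L^2$ distance between the densities under $\mu_0$ and $\mu_1$ is at most
$$4\sum_{j=d+1}^m\binom mj(2\alpha)^{2j}\le4\sum_{j>d}(e/16)^j\le\tfrac43\,4^{-d}.$$
So their total variation distance is at most $2^{-d}$, and it is zero if $d=m$. Over $T$ rounds, the observations for $b=1$ and $b=2$ are within total variation $1/8$.

Averaging over $b$, we get $\mathbb P(i_t\ne b)\ge1/4$ for every $t$. Since $i_t$ is independent of the current matrix, the expected regret is at least $T\cdot\frac14\cdot\frac12\cdot\frac{\alpha}{8d^2}=T/(512\sqrt{md^3})$. ∎

### A.3 Proof of Theorem 5

We use two standard facts. First, for $|x|\le1/4$, the KL divergence between $\mathrm{Ber}(\frac12)$ and $\mathrm{Ber}(\frac12+x)$ is at most $4x^2$ in either direction. Second, for $Z\in[0,1]$ and laws $P,Q$ with densities $p,q$,
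$$\big|\sqrt{\mathbb E_PZ}-\sqrt{\mathbb E_QZ}\big|\le\|\sqrt p-\sqrt q\|_2\le\sqrt{\mathrm{KL}(P\|Q)}.\tag{6}$$
The first inequality in (6) is the triangle inequality in $L^2$.

**A random user.** Partition the arms into contenders $\mathcal C$ and decoys $\mathcal D$, with $|\mathcal D|\ge2$. For positive integers $n,M$, set
$$h=nM,\qquad\Delta=\frac1{20\sqrt M},\qquad\eta=\frac1{20\sqrt h}=\frac\Delta{\sqrt n}.$$
Independently draw a uniform $w\in\mathcal D$ and bits $\xi_c\sim\mathrm{Ber}(1/n)$ for $c\in\mathcal C$. The user's matrix is the star with center $w$ given by
$$\delta(w,u)=\eta\quad(u\in\mathcal D\setminus\{w\}),\qquad\delta(w,c)=\Delta\xi_c\quad(c\in\mathcal C).$$

Consider any strategy for questioning this user. Let $N(a)$ count its duels involving $a$, and let $N(a,c)$ count those between $a$ and $c$. Define the following variables in $[0,1]$:
$$Y(u)=\frac{\min\{N(u),h\}}h,\qquad U=\frac1{|\mathcal D|-1}\sum_{u\in\mathcal D\setminus\{w\}}Y(u),\qquad X_c=\frac{\min\{N(w,c),M\}}M.$$
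Every decoy other than $w$ has regret $\eta$, so
$$\text{regret on this user}\ \ge\ \tfrac12\eta h(|\mathcal D|-1)\,U.\tag{7}$$

The next lemma has no additive error term. It therefore remains useful when the learner spends very little on each user.

**Lemma 11.** *For every strategy, (a) $\mathbb E[Y(w)]\le8\,\mathbb E[U]$, and (b) $\mathbb E[\xi_cX_c]\le\frac{1.21}n\mathbb E[X_c]$ for all $c\in\mathcal C$.*

*Proof.* (a) Fix distinct $u,v\in\mathcal D$. Stop the transcript just after the $h$-th duel involving $u$ or $v$, if it has not ended sooner. Let $hZ$ count these duels, and let $hZ_u$ and $hZ_v$ count those among them involving $u$ and $v$ respectively. Then
$$Y(v)\le Z\le Z_u+Z_v,\qquad Z_u\le Y(u),\qquad Z_v\le Y(v).$$
Let $Q_v$ be the law of the stopped transcript given $w=v$, and $Q_\varnothing$ its law when all pairs tie. Put $\mu=\mathbb E_\varnothing Z$.

Given $w=v$, the average of $\delta(v,a)^2$ over $\xi$ equals $\eta^2$ for every $a\ne v$. Convexity of KL in its second argument, followed by the chain rule, gives
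$$\mathrm{KL}(Q_\varnothing\|Q_v)\le4\eta^2h\mu=\mu/100.$$
The same holds for $Q_u$. By (6), $\mathbb E_vZ\le1.21\mu$.

One of $\mathbb E_\varnothing Z_u$ and $\mathbb E_\varnothing Z_v$ is at least $\mu/2$. So (6) also gives $\mathbb E_vZ_u+\mathbb E_uZ_v\ge(2^{-1/2}-0.1)^2\mu\ge0.36\mu$. Consequently
$$\mathbb E_vY(v)\le4\big(\mathbb E_vY(u)+\mathbb E_uY(v)\big).$$
Averaging over ordered pairs $u\ne v$ proves (a).

(b) Condition on $w$ and on all bits except $\xi_c$. Stop just after the $M$-th duel between $w$ and $c$. Let $x_i$ be the conditional mean of $X_c$ given $\xi_c=i$. The KL divergence of the stopped law for $\xi_c=0$ relative to that for $\xi_c=1$ is at most $4\Delta^2Mx_0=x_0/100$. By (6), $x_1\le1.21x_0$. Hence
$$x_1\le1.21\big((1-\tfrac1n)x_0+\tfrac1nx_1\big).$$
Divide by $n$ and remove the conditioning. ∎

We next construct hard blocks of $H$ rounds, each having an arm whose regret is zero throughout the block.

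**A stationary block.** Take $\mathcal C=\emptyset$, $n=1$ and $h=M=\lceil H/(2K)\rceil$. Use a single draw of the matrix for the whole block, and apply Lemma 11 to the entire interaction. This matrix satisfies both SST and STI.

If $\mathbb P(N(w)\ge h)\ge1/2$, then $\mathbb EU\ge1/16$. By (7), the expected regret is $\gtrsim K\sqrt h\gtrsim\sqrt{KH}$. Otherwise, with probability at least $1/2$, at least $H-(h-1)\ge H/2$ duels avoid $w$. The expected regret is then at least $\eta H/4$. In both cases it is
$$\gtrsim\min\{H,\sqrt{KH}\}.\tag{8}$$
By (2), this is $\gtrsim\Phi(H)$ whenever $\nu(H)<160$.

**A block of changing users.** Now suppose $\nu(H)\ge160$. Take
$$|\mathcal C|=k:=\lfloor K/2\rfloor,\qquad n=\lfloor\nu(H)/2\rfloor,\qquad M=\Big\lceil\frac H{Kn^{5/2}}\Big\rceil.$$
Then $80\le n\le k$ and $M\le2H/(Kn^{5/2})$.

Under the reference law $\mathbb P_0$, each round has an independent random user. For $b\in\mathcal C$, the law $\mathbb P_b$ draws the same latent variables $(w_t,\xi_t)$ but sets $\delta_t(w_t,b)=0$. Arm $b$ then has zero regret throughout.

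Call a duel *$b$-revealing* if it is between $w_t$ and $b$ in a round with $\xi_{t,b}=1$. These are the only duels on which $\mathbb P_0$ and $\mathbb P_b$ differ.

Let $B=n/80$. Let $\sigma$ be the first round with $\sum_{t\le\sigma}U_t\ge B$, or $H$ if there is none. Then $\sum_{t\le\sigma}U_t\le B+1$.

In each round, $\sum_bX_{t,b}\le kY_t(w_t)$. This is immediate if $Y_t(w_t)=1$, and otherwise the sum is at most $N_t(w_t)/M=nY_t(w_t)$. The event $\{t\le\sigma\}$ is determined by the earlier rounds and their latent variables. Applying Lemma 11 conditionally on these gives
$$\frac1k\sum_{b\in\mathcal C}\mathbb E_0\sum_{t\le\sigma}\xi_{t,b}X_{t,b}\le\frac{10}n\,\mathbb E_0\sum_{t\le\sigma}U_t\le\frac{10(B+1)}n\le\frac14.\tag{9}$$

Let $G_b$ be the event that, through round $\sigma$, both of the following hold:

- fewer than $M$ duels are $b$-revealing;
- the opening arm $i_t$ equals $b$ in at most $H/2$ rounds.

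If the first condition fails, then $\sum_{t\le\sigma}\xi_{t,b}X_{t,b}\ge1$. The second can fail for at most one $b$. So (9) gives $\frac1k\sum_b\mathbb P_0(G_b^c)\le\frac14+\frac1k\le\frac12$. Fix $b$ with $\mathbb P_0(G_b)\ge1/2$.

Stop the interaction at the end of round $\sigma$ or just after the $M$-th $b$-revealing duel, whichever comes first. The latent variables and this stopped transcript determine $G_b$. By the chain rule, their joint laws under $\mathbb P_0$ and $\mathbb P_b$ have KL divergence at most $4\Delta^2M=1/100$. Pinsker's inequality gives $\mathbb P_b(G_b)\ge1/4$.

On $G_b$, either $\sum_tU_t\ge B$, or $\sigma=H$ and $i_t\ne b$ in at least $H/2$ rounds. One of these alternatives has $\mathbb P_b$-probability at least $1/8$.

- In the first case, (7) gives expected regret at least $\eta h(|\mathcal D|-1)B/16\gtrsim Kn^{3/2}\sqrt M$.
- In the second case, $\sum_t\mathbb P_b(i_t\ne b)\ge H/16$. Every arm other than $b$ has mean regret at least $\min\{\Delta/n,\eta/2\}\ge\Delta/(2n)$, and $i_t$ is independent of the current user. So the expected regret is at least $H\Delta/(64n)\gtrsim H/(n\sqrt M)$.

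By the choice of $M$, both bounds are $\gtrsim n^{1/4}\sqrt{KH}\gtrsim\Phi(H)$.

**Concatenating blocks.** Take $L$ blocks of length $H=\lfloor T/L\rfloor$, and repeat the final matrix in any remaining rounds. Choose the block distributions in order. Once the earlier ones are fixed, the learner is a randomized algorithm for the next block, so the bounds above apply to it.

Each block has an arm with zero regret. Hence $\tau_0,\dots,\tau_{\tilde L}$ lie in distinct blocks, and there are at most $L$ phases. The total regret is $\gtrsim L\Phi(H)\gtrsim L\Phi(T/L)$. Using only stationary blocks and (8) gives the claim for SST∩STI. ∎

**Remark.** Theorems 4 and 5 do not depend on ties. Adding a small $\gamma\in(0,1/T)$ to $\delta_t(i,j)$ for all $i\succ_tj$ makes the winner unique and preserves SST and STI. An arm with zero regret remains free of significant regret. Expected regret is lower semicontinuous at $\gamma=0$, by Fatou's lemma over finite histories. So the bounds persist with any smaller constant.

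## Appendix B. Proofs of the Lemmas for Theorem 6

### B.1 Proof of Lemma 9

Let $H=8\lambda h$ be the initial number of chips per arm, and $M=|V|H$ the total. Let $X_s$ be the number held by $a^*$ before step $s$. Put $x=X_s/M$ and $R_s=\langle q_s,r\rangle$, so $R_s$ is the conditional expected regret of step $s$.

Given the past, $X_s$ increases by one with probability $x(1-x)+2xR_s$. It decreases by one with probability $x(1-x)-2xR_s$.

Let $\sigma$ be the first $s\le N$ with $X_s\le H/2$, or $N+1$ if there is none. For $s<\sigma$, the relative change $u=(X_{s+1}-X_s)/X_s$ satisfies
$$|u|\le\frac1{4\lambda},\qquad\mathbb E_s[u]=\frac{4R_s}M\ge0,\qquad\mathbb E_s[u^2]\le\frac4{MH}.$$

**The winner keeps its chips.** We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and $e^z\le1+z+z^2$ for $|z|\le1$. They give $(1+u)^{-\lambda}\le1-\lambda u+4\lambda^2u^2$. Iterating up to $\sigma$,
$$\mathbb E\,(H/X_\sigma)^\lambda\le\exp\Big(\frac{16\lambda^2N}{MH}\Big)=e^{\lambda/4}.$$
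By Markov's inequality, $\mathbb P(\sigma\le N)\le2^{-\lambda}e^{\lambda/4}\le e^{-\lambda/3}$. Outside this event, $q_s(a^*)\ge1/(2|V|)$ at every step, and so the same holds for the output.

**The regret is small.** The bound on $\ln(1+u)$ also gives
$$\ln|V|\ge\mathbb E\ln\frac{X_\sigma}H\ge\frac4M\,\mathbb E\sum_{s<\sigma}R_s-\frac{4N}{MH}.$$
Therefore
$$\mathbb E\sum_{s\le N}R_s\le\frac M4\ln|V|+\frac NH+Ne^{-\lambda/3}\le3|V|\lambda^2h,$$
where we used $\ln|V|\le\lambda$ and $he^{-\lambda/3}\le1$. Dividing by $N$ gives $\mathbb E\langle q,r\rangle\le3\lambda/h$. ∎

### B.2 Proof of Lemma 10

**Part (a).** The four steps use at most $4K\lambda n/\Delta^2$, $K\lambda^2n/\Delta^2$, $K\lambda/\Delta^2$ and $K\lambda/\Delta^2$ duels respectively. Since $\lambda\ge6$, the sum is at most $2K\lambda^2n/\Delta^2$.

**Part (c).** Let $\pi(x)$ be the probability that a test with gap $x$ is positive. It is nondecreasing in $x$. By Hoeffding's inequality, $\pi(\Delta/2)\le e^{-\lambda/8}$ and $\pi(\Delta)\ge1-e^{-\lambda/8}\ge3/4$. GIC gives $\delta(\hat w,a)\le r(a)$ for every $\hat w$, which proves (c).

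**A good event.** Define $f(w)=|A|^{-1}\sum_{c\in A}\pi(\delta(w,c))$ and $\mu_w=\lambda nf(w)$. By GIC, $a^*$ maximizes $f$. Given Step 1, each $S(w)$ is binomial with mean $\mu_w$. Thus $\mathbb E2^{S(w)}\le e^{\mu_w}$ and $\mathbb E2^{-S(w)}\le e^{-\mu_w/2}$.

Put $\kappa=\lambda/64$. Let $G$ be the event that $a^*\in W$ and
$$\mu_w/2-\kappa\le S(w)\le2\mu_w+\kappa\quad\text{for all }w\in W.$$
This event is determined by Steps 1 and 2. By Lemma 9 and Markov's inequality,
$$\mathbb P(G^c)\le e^{-\lambda/3}+2K\,2^{-\kappa}\le1/(2T).$$

On $G$, we have $\max_vS(v)\le2\mu_{a^*}+\kappa$. Hence $S(a^*)\ge\frac14\max_vS(v)-2\kappa$, so $a^*\in W'$. Moreover, every $w\in W'$ satisfies $2\mu_w+\kappa\ge\frac14(\mu_{a^*}/2-\kappa)-2\kappa$. This implies
$$f(w)\ge\frac1{16}\Big(f(a^*)-\frac1{2n}\Big).\tag{10}$$

**Part (d).** We have $f(a^*)\ge\frac34\beta_\Delta$. If $\beta_\Delta\ge1/n$, then (10) gives $f(\hat w)\ge\beta_\Delta/64$ on $G$. Given Steps 1–3, the mean of $|F|/|A|$ is $f(\hat w)$. Since $\mathbb P(G)\ge1/2$, part (d) follows.

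**Part (b).** By Lemma 9, Step 1 costs at most $6K\lambda^2\sqrt n/\Delta$ in expectation, and
$$\mathbb E\sum_{w\in W}r(w)\le2K\,\mathbb E\langle q,r\rangle\le6K\lambda\Delta/\sqrt n.$$
The expected cost of Step 2 is therefore at most
$$\frac{\lambda^2n}{2\Delta^2}\Big(\mathbb E\sum_{w\in W}r(w)+K\bar r\Big)\le\frac{3K\lambda^3\sqrt n}\Delta+\frac{K\lambda^2n\bar r}{2\Delta^2}.$$

Given any outcome of Steps 1 and 2 in $G$, Lemma 9 applies to $W'$. Step 3 then costs at most $3K\lambda^2/\Delta$ in expectation and gives $\mathbb E\,r(\hat w)\le3\lambda\Delta$. So Step 4 costs at most $\frac{K\lambda}{2\Delta^2}(3\lambda\Delta+\bar r)$ in expectation.

Finally, outcomes outside $G$ contribute at most $\mathbb P(G^c)K\lambda/\Delta^2\le K\lambda/\Delta$ to the expected cost of Steps 3 and 4. Adding these bounds and using $\lambda\ge12$ proves (b). ∎

## Appendix C. Proof of Proposition 8

Let
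$$g(x)=\frac{1+\mathsf T_m(1+4x)}{4m^2}.$$
On $[-\frac12,0]$ we have $0\le g\le1/(2m^2)$. The polynomial $\mathsf T_m$ is convex on $[1,\infty)$, with $\mathsf T_m(1)=1$ and $\mathsf T_m'(1)=m^2$, so $g(x)\ge x$ for $x\ge0$. Hence, for a constant $C_m$,
$$x_+\le g(x)\le\frac1{2m^2}+C_mx_+\qquad\text{on }[-\tfrac12,\tfrac12].$$
Under GIC, the surrogate loss $\tilde r_t(c):=\sum_ag(\delta_t(a,c))$ therefore satisfies
$$r_t(c)\le\tilde r_t(c)\le\frac K{2m^2}+KC_m\,r_t(c).\tag{11}$$

Because $g$ has degree $m$, a bounded unbiased estimate of $g(\delta_t(a,c))$ can be formed from $m$ duels of $(a,c)$. To do so, replace each power $x^j$ by the product of the first $j$ outcomes, each centered by $1/2$.

In each round, with probability $p=T^{-1/3}$, choose a uniform pair $(a,c)\in[K]^2$ and play it $m$ times. Assign arm $c$ this estimate multiplied by $K^2/p$, and assign zero to the other arms. With the remaining probability, assign zero to every arm and play a single self-duel. Its arm is drawn from exponential weights on the past assigned losses, with learning rate $\zeta=T^{-2/3}$.

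The assigned losses are unbiased for $\tilde r_t$. Their magnitudes and second moments are $O_{K,m}(1/p)$, so for large $T$ their magnitudes are at most $1/\zeta$. The standard second-order bound for exponential weights then gives expected surrogate regret at most
$$\frac{\ln K}\zeta+O_{K,m}\Big(\frac{\zeta T}p\Big)=O_{K,m}(T^{2/3})$$
against the safe arm. Exploration costs at most $mpT$ in expectation. By (1) and (11), the safe arm has total surrogate loss at most $KT/(2m^2)+O_{K,m}(\sqrt T)$. The left inequality in (11) completes the proof. ∎
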